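# Gradient Coding with Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Abbe showed that computing a gradient from uncoded data, with $s$ stragglers and messages shortened by a factor $m$, requires $s+m$ copies of the data. Coding the data is known to help when the gradient is a polynomial. This paper shows that it helps exponentially for every smooth loss, in the limit of high precision. An explicit one-round scheme based on Chinese remainder codes needs the storage of only $O(\log(s+m+1))$ copies whenever $s+m$ is at most a fixed fraction, smaller than one, of the number of workers. For placements that encode different features separately, a matching converse determines the tradeoff between storage, stragglers and communication up to absolute constants, for all parameters. For wide neural networks of fixed depth, the redundancy in the arithmetic of the linear layers also drops from $s+m$ to $O(\log^2(s+m+1))$.

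## I. Introduction

Distributed gradient descent is slowed down by stragglers and by the cost of sending long gradient vectors. Gradient coding [1] addresses the first problem by giving each sample to several workers. Ye and Abbe [2] showed that the same redundancy can pay for the second. If $n$ workers together store $d$ copies of the data, they can tolerate $s$ stragglers and shorten their messages by a factor $m$ exactly when
$$d\ge s+m. \tag{1}$$
This is expensive in a large system. For $s=m=n/3$, every worker holds two thirds of the dataset, however many workers there are.

The bound (1) assumes that workers store raw samples. Storing coded samples does much better for least squares [4] and for other polynomial gradients of low degree [5]. These codes do not reach logistic regression, the model in the experiments of [1] and [2], or neural networks. This raises the question of whether (1) is the true price of handling a general loss.

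This paper shows that it is not. We count storage and communication in bits and let the precision grow, which is the regime idealized by the real-number model of [2]. With $\Delta=n-s-m$, the tradeoff for smooth losses becomes
$$d\;\asymp\;\frac{n}{\Delta+1}\,\log\big(2+\min\{\Delta,\,s+m\}\big). \tag{2}$$
The upper bound is achieved by a placement that does not depend on the loss. The lower bound holds for all placements that encode different features separately, with arbitrary encoders, workers and decoders. For unrestricted placements it holds without the logarithm. When $s=m=n/3$, each worker now stores an $O((\log n)/n)$ fraction of the data.

The scheme has three steps.

1. Each number in the dataset is cut into a short head and blocks of bits whose lengths grow geometrically. A worker stores the head, and each block modulo its own prime.
2. The gradient is expanded around the head. A long block lies far from the binary point, so it matters only in monomials of low degree. Every monomial that matters is therefore an integer of moderate length, even when its degree is large.
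3. The coefficients of a sample are rounded to multiples of the primes of the workers that do not store it. The gradient sum then forms the leading bits of one integer vector, whose residues the workers can compute without communicating.

The last step is an integer version of the construction in [2], where the gradient forms the leading coefficients of a polynomial that vanishes at the absent workers.

We also show how to run the scheme gate by gate on an arithmetic circuit, so that computation is saved along with storage. All results are asymptotic in the precision, and no gain is claimed at ordinary machine word lengths.

### A. Related literature

The case $m=1$ of (1) is due to Tandon et al. [1]. Jahani-Nezhad and Maddah-Ali [3] extended (1) to arbitrary uncoded placements. Approximate gradient codes [10], [11] use less replication, but leave an error that higher precision does not remove.

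Polynomially coded regression [4] and Lagrange coded computing [5] are the closest earlier results on coded data, and Appendix B compares them with ours. Berrut coding [6] and general coded computing [7] handle non-polynomial functions, with error bounds that decrease only as workers are added. Another approach codes the linear parts of a model and decodes before each nonlinearity [8], [9], which takes several rounds per gradient. Jeong et al. [12] showed that allowing an arbitrarily small error nearly halves the recovery threshold of coded matrix multiplication.

Several of our tools are classical. Redundant residues have long been used to protect integer arithmetic [13], [14]. Blocks of geometrically growing length come from the bit-burst method of Brent and of the Chudnovskys (see [15]). Dropping small products of blocks is the basis of table methods for elementary functions [16]. In the converse, multiplying variables hidden from different groups of workers is an idea from secret sharing [17]. We combine it with the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [18], a regularization in the style of [19], an inequality of Talagrand [20], and the layer-by-layer entropy bound of multilevel diversity coding [21].

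## II. Problem formulation and main results

The dataset is $X=(x_1,\dots,x_N)$ with $x_a\in[0,1)^p$, where labels count as features. For a loss $\mathcal L$ and current parameters $\beta\in\mathbb R^l$, put $G(x)=\nabla_\beta\mathcal L(x;\beta)$. The master wants $\sum_a G(x_a)$. The map $G$ changes in every iteration, while the data is placed once.

A *smooth class* $\mathcal G$ is specified by numbers $M_0,M_1,\dots$. It consists of the $C^\infty$ maps $[0,1]^p\to\mathbb R^l$ whose partial derivatives of order $r$ are bounded by $M_r$ in every coordinate. For example, the gradients of logistic regression, or of a network with smooth activations, lie in one smooth class as $\beta$ ranges over a bounded set.

**Definition 1.** Let $s\ge0$ and $m\ge1$ be integers with $s+m\le n$, and let $d>0$ be real. The triple $(d,s,m)$ is *achievable* if, for all $p,l$, all $N$ divisible by $n$ and every smooth class $\mathcal G$, there are schemes indexed by the precision $b\to\infty$ with the following properties.

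1. Worker $W_i$ stores a string $Z_i=Z_i(X)$ of fixed length at most $\frac dn Npb+o(b)$ bits, which does not depend on $G$.
2. Given $G\in\mathcal G$, it sends a string $f_i=f_i(Z_i,G)$ of fixed length at most $\frac lm b+o(b)$ bits.
3. For every $X$ and $G$, the master can compute $\sum_aG(x_a)$ within $2^{-b}$ in each coordinate from $G$ and any $n-s$ of the messages.

The placement is *feature-wise* if each $Z_i$ is a concatenation of $p$ fixed-length strings, each depending on one column of the $N\times p$ data matrix.

The dataset has $Npb$ bits at precision $b$, so $d$ is the total storage measured in copies. It agrees with the parameter $d$ of [2] when there are $n$ data subsets. A feature-wise placement may mix samples in any way, linear or not. Uncoded placements and the encoders of [4]–[6] are feature-wise. Giving $G$ to the master only strengthens the converse, and our decoder does not use it.

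**Theorem 1.** *Let $\Delta=n-s-m\ge 0$, and let $D$ be the right-hand side of (2). There are absolute constants $c,C>0$ such that:*

1. *If $d\ge CD$, then $(d,s,m)$ is achievable with a feature-wise placement.*
2. *If $(d,s,m)$ is achievable with a feature-wise placement, then $d\ge cD$.*
3. *If $(d,s,m)$ is achievable with any placement, then $d\ge cn/(\Delta+1)$.*

Section III gives the scheme, and Appendix A proves parts 2 and 3. For $s+m\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed, $D$ is of order $\log(s+m+1)$. Part 1 follows from an explicit formula.

**Proposition 1.** *Let $J\ge0$ and $K$ be integers and let $R$ be real, with $m\le R\le K\le n-s$. Then $(d,s,m)$ is achievable with a feature-wise placement for*
$$d=(K+s)\left(\frac JR+\Big(\frac RK\Big)^{J}\right). \tag{3}$$

Taking $J=0$ and $K=R=m$ recovers $d=s+m$. Table I gives examples with $K=n-s$ and $R=m$.

| $n$ | $s$ | $m$ | $J$ | $d$ from (1) | $d$ from (3) |
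|---|---|---|---|---|---|
| 20 | 4 | 8 | 2 | 12 | 10 |
| 100 | 36 | 32 | 4 | 68 | 18.75 |
| 1000 | 488 | 256 | 7 | 744 | 35.16 |

*Table I. Redundancy with uncoded and coded placement.*

**Remark 1.** Counting bits does not by itself give any gain: uncoded placements still obey (1) under Definition 1 (see Remark 2). The converse concerns placements that serve a whole smooth class, and a particular loss such as least squares can be cheaper. We do not know whether the logarithm is necessary for placements that mix features.

### A. Reducing the computation

For uncoded data, $d$ also measures computation. For coded data this needs a separate argument.

Suppose that $G$ is computed by a circuit whose inputs are the features and bounded constants, including $\beta$. Its gates are sums, products of two values, and *activations*, meaning smooth functions of one variable. Let $W$ be the number of wires, including inputs and outputs, and let $U$ be the number of activations. Let $L\ge1$ bound the number of products and activations on any path.

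Let $\mathsf M(b)$ be the cost of multiplying $b$-bit integers. As usual, $\mathsf M(b)/b$ is nondecreasing, $\mathsf M(2b)\le4\mathsf M(b)$, and arithmetic modulo a $b$-bit number costs $O(\mathsf M(b))$ [15]. Let $\mathsf A(b)\ge\mathsf M(b)$ bound the cost of evaluating an activation, or one of its first $n$ derivatives, to $b+O(1)$ bits.

**Theorem 2.** *If $n\ge2s+17Lm$, there is a scheme satisfying conditions 1–3 of Definition 1 for this circuit with $d=O(L\log(s+m+1))$. For all large $b$, each worker spends*
$$\frac Nn\cdot O\Big(L^3\log^2(s+m+1)\,W\,\mathsf M(b)+L(s+m)^3\,U\,\mathsf A(b)\Big) \tag{4}$$
*bit operations per iteration. The implied constants are absolute.*

The proof is in Section IV. By comparison, running the circuit on $s+m$ uncoded copies costs each worker about $\frac Nn(s+m)(W\mathsf M(b)+U\mathsf A(b))$. The ratio $W/U$ is proportional to the dimension in logistic regression, and to the width in a fully connected network. For sufficiently wide models of fixed depth, the first term of (4) dominates, and the computational redundancy is $O(\log^2(s+m+1))$.

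## III. Coding scheme

Split the samples into $n$ equal subsets, and assign each subset to $K+s$ cyclically consecutive workers. Each worker is then assigned $(K+s)N/n$ samples.

Let $u$ be a large integer. Give the workers distinct primes $q_1,\dots,q_n\in[2^u,2^{u+1})$. Define
$$\Pi_a=\prod_{i:\ W_i\text{ is not assigned }x_a}q_i,\qquad \Lambda=\frac{2^{(n-s)u}}{4(NM_0+1)}. \tag{5}$$
In error estimates, $O(\cdot)$ hides constants that are independent of $u$, $b$, $X$ and the choice of $G\in\mathcal G$. For example, $\Pi_a=O(2^{(n-s-K)u})$.

### A. Proof of Proposition 1

**Placement.** Put $\rho=K/R$. For $0\le j\le J$, let $t_j=\rho^{\,j-J}R$ and $P_j=\lceil t_ju\rceil$. The *head* $\bar x$ of a sample $x$ is obtained by truncating each feature after $P_0$ bits. For $1\le j\le J$, let $\xi_{c,j}$ be the integer formed by bits $P_{j-1}+1,\dots,P_j$ of feature $c$. Since $t_J=R$,
$$x(c)=\bar x(c)+\sum_{j=1}^J\xi_{c,j}2^{-P_j}+O(2^{-Ru}). \tag{6}$$
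The blocks satisfy
$$0\le\xi_{c,j}2^{-P_j}\le2^{-t_{j-1}u},\qquad \xi_{c,j}\le2^{(\rho-1)t_{j-1}u+1}. \tag{7}$$
For each sample assigned to it, $W_i$ stores the head and all residues $\xi_{c,j}\bmod q_i$. This placement is feature-wise.

**Expansion.** Apply Taylor's formula to $G$ at $\bar x$, with remainder of order $\lceil R/t_0\rceil$. Since $\|x-\bar x\|_\infty\le2^{-t_0u}$, the remainder is $O(2^{-Ru})$. Substitute (6) and multiply out. Up to an error $O(2^{-Ru})$, this writes $G(x)$ as a polynomial in the numbers $\xi_{c,j}2^{-P_j}$, with bounded degree and bounded coefficients.

Give the monomial with exponents $\gamma=(\gamma_{c,j})$ the *weight* $\sum_{c,j}\gamma_{c,j}t_{j-1}$. By the first inequality in (7), a monomial of weight at least $R$ contributes $O(2^{-Ru})$, and we discard it. For the other monomials, the second inequality gives $\xi^\gamma=O(2^{(\rho-1)Ru})$. Hence
$$G(x)=\sum_\gamma\alpha_\gamma(\bar x)\,\xi^\gamma+O(2^{-Ru}),\qquad 0\le\xi^\gamma=O(2^{(K-R)u}). \tag{8}$$
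The sum has $O(1)$ terms, and $\alpha_\gamma(\bar x)\in\mathbb R^l$ depends only on $G$ and the head.

**Messages.** Round each coordinate of $\Lambda\alpha_\gamma(\bar x_a)$ down to a multiple of $\Pi_a$, and call the result $A_{a,\gamma}$. With $\xi_a$ denoting the blocks of $x_a$, define
$$T=\sum_{a=1}^N\sum_\gamma A_{a,\gamma}\,\xi_a^\gamma\in\mathbb Z^l.$$
Worker $W_i$ sends $f_i=T\bmod q_i$.

It can compute this message. If $x_a$ is not assigned to $W_i$, then $q_i$ divides $A_{a,\gamma}$ and the sample contributes zero. Otherwise $W_i$ obtains $A_{a,\gamma}$ from the head, and $\xi_a^\gamma\bmod q_i$ from the stored residues.

**Decoding.** By (5) and (8), the rounding changes each term of $T/\Lambda$ by at most
$$\frac{\Pi_a\,\xi_a^\gamma}{\Lambda}=O\big(2^{(n-s-K)u+(K-R)u-(n-s)u}\big)=O(2^{-Ru}).$$
Therefore
$$\Big\|T/\Lambda-\sum_aG(x_a)\Big\|_\infty=O(2^{-Ru}). \tag{9}$$
Choose $u=b/R+O(1)$ so that this error is at most $2^{-b}$. Then $\|T\|_\infty\le\Lambda(NM_0+1)=2^{(n-s)u}/4$. Any $n-s$ of the primes have product at least $2^{(n-s)u}$. The Chinese remainder theorem thus recovers $T$ from any $n-s$ messages, and the master outputs $T/\Lambda$.

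**Cost.** A message has $l(u+1)=lb/R+O(1)$ bits, and $R\ge m$. Each feature of an assigned sample occupies
$$P_0+J(u+1)=\big((R/K)^J+J/R\big)\,b+O(1)$$
bits. This gives (3). ∎

### B. Choice of the parameters and proof of part 1 of Theorem 1

Let $\omega=\min\{\Delta,s+m\}$. If $\omega=0$, then $d=s+m=n$ suffices. Otherwise take
$$K=m+\omega,\qquad R=K-\omega/2,\qquad J=\lceil(2K/\omega)\ln\omega\rceil.$$
Then $(R/K)^J\le e^{-J\omega/(2K)}\le1/\omega$. Since $R\ge K/2$ and $K\ge\omega$, we also have $J/R\le(4\ln\omega+2)/\omega$. So (3) is at most
$$\frac{s+m+\omega}{\omega}\,(4\ln\omega+3).$$
The first factor equals $n/\Delta$ or $2$, and in either case it is at most $2n/(\Delta+1)$. ∎

### C. Precision and numerical stability

Decoding uses exact integer arithmetic, so the output is the same for every set of stragglers and no condition number enters. On the other hand, each residue has $b/R+O(1)$ bits, and the additive term depends on $n$, $N$, $p$ and the smooth class. The value (3) is approached only when $b/R$ dominates this term.

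## IV. Proof of Theorem 2

Put $R=m+\lfloor s/(17L)\rfloor$ and $K=17LR$. Then
$$R\le s+m,\qquad K+s\le n,\qquad (K+s)/R\le34L.$$
Use the assignment, the primes and the quantities (5) of Section III, where $M_0$ bounds the outputs of the circuit.

Let $\mathcal T$ be the set of integers in $[1,R)$ of the form $y2^e$, with integers $1\le y\le2L$ and $e\ge0$. Then $|\mathcal T|\le2L\log_2(2R)$. Every integer $w\in[1,R)$ can be rounded down to some $t\in\mathcal T$ with $w\le(1+1/L)t$. This is clear for $w\le 2L$. Otherwise choose $e$ with $L\le w/2^e<2L$ and take $y=\lfloor w/2^e\rfloor$.

For an integer $\rho\ge2$, a *$\rho$-expansion* of a bounded real $v$ is a list of integers $v_0$ and $(v_t)_{t\in\mathcal T}$ such that
$$v=v_02^{-u}+\sum_{t\in\mathcal T}v_t2^{-\rho tu}+O(2^{-Ru}),\qquad v_t2^{-\rho tu}=O(2^{-tu}).$$
We say that the term with index $t$ has weight $t$. The workers assigned a sample *hold* an expansion if each $W_i$ among them knows $v_0$ exactly and every $v_t$ modulo $q_i$. The underlying integers must be the same for all these workers. They can increase $\rho$ by multiplying their residues by precomputed powers of two.

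**Inputs.** Cutting a binary expansion at positions $u,2u,4u,\dots$ gives a $2$-expansion with $1+\lceil\log_2R\rceil$ terms. The workers store the features in this form, and expand the constants in the same way.

**Sums.** Bring the inputs to a common $\rho$ and add them term by term.

**Products.** Multiply out two $\rho$-expansions, adding weights, and discard terms of weight at least $R$. The term $v_0v_0'2^{-2u}$ is known exactly. Split it into a multiple of $2^{-u}$ and a remainder of weight one, which is discarded if $R=1$.

Every remaining term of weight $w\ge1$ has size $O(2^{-wu})$ and is an integer multiple of $2^{-(\rho+1)wu}$. Round $w$ down to $t\in\mathcal T$ and add the term to position $t$. The result is a $\rho'$-expansion with
$$\rho'=\lceil(1+1/L)(\rho+1)\rceil. \tag{10}$$
Only integer additions and multiplications are applied to the terms of positive weight, so residues suffice.

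**Activations.** For an activation $\sigma$, Taylor's formula gives
$$\sigma(v)=\sum_{r<R}\frac{\sigma^{(r)}(v_02^{-u})}{r!}\Big(\sum_{t\in\mathcal T}v_t2^{-\rho tu}\Big)^r+O(2^{-Ru}).$$
All the workers know $v_0$. They compute the coefficients by the same deterministic routine and obtain the same $2$-expansions of them.

After multiplying out, the term of weight zero is an exactly known multiple of $2^{-u}$. A term of weight $w\ge1$ again has size $O(2^{-wu})$ and is a multiple of $2^{-(\rho+1)wu}$. So (10) applies. Terms of equal weight are collected by multiplying polynomials in a formal variable, truncated at degree $R$. This takes $O(R^3)$ modular operations.

**Outputs.** Multiply each output for sample $a$ by the constant $\eta_a=\Lambda/(\Pi_a2^{Ku})$. Both $\eta_a$ and $1/\eta_a$ are bounded. This adds one product to each path.

By (10), $\rho'+3L\le(1+1/L)(\rho+3L)$. After $L+1$ steps from $\rho=2$, we have $\rho\le4(2+3L)-3L\le17L$. The workers therefore hold $17L$-expansions of the coordinates of $\eta_aG(x_a)$.

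Multiplying the sum of the terms by $2^{Ku}$ clears all denominators. It gives an integer vector $F_a$, known to each assigned worker modulo its prime, with
$$\Pi_aF_a/\Lambda=G(x_a)+O(2^{-Ru}).$$
Thus $T=\sum_a\Pi_aF_a$ satisfies (9). It is transmitted and decoded as in Section III, with $u=b/R+O(1)$.

**Cost.** The redundancy is $(K+s)(1+\lceil\log_2R\rceil)/R=O(L\log(2R))$. For large $b$, one modular operation costs $O(\mathsf M(b)/R)$, with an absolute constant. For each sample, sums and products take $O(W(1+|\mathcal T|)^2)$ such operations, and each activation costs $O(R^2\mathsf A(b))$. A worker processes $(K+s)N/n\le34LR\,N/n$ samples. Expanding the constants costs $O(W\mathsf M(b))$ once per iteration. Adding these costs gives (4). ∎

## Appendix A. Converse proof of Theorem 1

The idea is that a product of numbers, each poorly known to a different group of workers, is poorly known to all the groups together. This forces small sets of workers to know the leading digits of the data, and larger sets to know more digits. Summing over the digits produces a harmonic series.

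Fix any $l\ge1$, and set
$$Q=16(n+2)\,n!,\qquad N_0=2^{n+2}(n+2)\,lQ,\qquad B=\Big\lceil\frac{m}{16(\Delta+1)}\Big\rceil.$$
Take $N\ge2^{n(n+1)+1}N_0$. The dimension $p$ is chosen below. Let $b=Qh$ with the integer $h\to\infty$. Implied constants may depend on everything except $b$. Entropies are in bits, and $Z_S$ and $f_S$ denote the strings and messages of a set $S$ of workers.

One feature serves as an index and has the value $(a-1)/N$ in sample $a$. By Lagrange interpolation in this feature, a single polynomial $G$ can apply a different polynomial to each sample. All maps used below have degree and coefficients bounded independently of $b$, so they lie in one smooth class.

### A. Missing digits

Consider a column $y\in(2^{-b}\mathbb Z\cap[0,1))^N$ and stored strings $Z_i(y)$. Write $y_a=\sum_{k=1}^Qy_{a,k}2^{-kh}$ with $h$-bit digits $y_{a,k}$. *Layer* $k$ consists of $y_{1,k},\dots,y_{N,k}$. Order the digits by layer, and within a layer by sample. Put
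$$H_S(a,k)=H(y_{a,k}\mid Z_S,\text{ earlier digits}).$$

**Lemma 1.** *There is a set of columns of density $b^{-O(1)}$ with the following property. If $y$ is uniform on it, then for all $S,a,k$, every value of $y_{a,k}$ has probability at most $2^{-H_S(a,k)+O(\log b)}$ given any possible values of $Z_S$ and the earlier digits.*

*Proof.* Consider the $\Phi=O(1)$ maps $\varphi(y)=(Z_S,\text{ first }j\text{ digits})$. Classify columns by the numbers $e_\varphi=\lfloor\log_2|\varphi^{-1}(\varphi(y))|\rfloor$. The largest class has density $\theta\ge(Nb+1)^{-\Phi}$. On this class, $\varphi$ takes at most $2^{Nb-e_\varphi}$ values.

Within the class, repeatedly delete any nonempty fiber of any $\varphi$ that has fewer than $\theta2^{e_\varphi}/(2\Phi)$ remaining elements. At most half of the class is deleted. Afterwards, every nonempty fiber of $\varphi$ has size $2^{e_\varphi+O(\log b)}$.

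The nonzero conditional probabilities in the lemma are ratios of such sizes. For given $S,a,k$, their negative logarithms therefore agree up to $O(\log b)$, and $H_S(a,k)$ is their average. ∎

From now on, each random column has the distribution given by Lemma 1. Say that $S$ *misses* $(a,k)$ if $H_S(a,k)\ge h/2$.

Since $H(y)\ge Nb-O(\log b)$, each digit has entropy $h-O(\log b)$ given the earlier digits. Hence the empty set misses every digit. If $S$ does not miss $(a,k)$, then
$$I(y_{a,k};Z_S\mid\text{earlier digits})\ge h/2-o(b). \tag{11}$$

### B. Products of missing digits

Let $y^1,\dots,y^r$ be independent columns, with $r\le n$, and fix all other features. Assume that the placement is feature-wise or that $r=1$. Fix $k$ with $rk<Q$, and let $\Theta$ consist of the first $k-1$ layers of these columns.

Let $w=(w_1,\dots,w_N)$ be vectors in $\mathbb R^l$ whose coordinates are uniform on $2^{-3b}\mathbb Z\cap[0,1)$, independently of each other and of the data. Let the numbers $c_a^j\in[0,1)$ be functions of $\Theta$. Define
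$$\Psi=\sum_{a=1}^Nw_a\prod_{j=1}^r(y_a^j-c_a^j),\qquad Y=\lfloor2^b\Psi\rfloor, \tag{12}$$
where the floor is taken in each coordinate. Let $G$ depend only on $(w,\Theta)$.

**Lemma 2.** *Let $A$ be a set of $N_0$ samples. Suppose that $S_j$ misses $(a,k)$ in column $j$, for all $a\in A$ and $j\le r$. Then $S=\bigcup_jS_j$ satisfies*
$$H(Y\mid f_S,w,\Theta)\ge l\big(b-(rk+1)h\big)-O(1).$$

*Proof.* Let $\Omega=(\Theta,Z_{S_1}(y^1),\dots,Z_{S_r}(y^r))$. Given $(\Omega,w)$, the columns remain independent, and the messages of $S_j$ do not depend on $y^j$. So for each value $\phi$, the indicator of $f_S=\phi$ is a product of $r$ indicators, the $j$th of which does not depend on $y^j$.

Put $\Gamma=2^{(rk+1)h}$, $P=2^b/\Gamma$ and $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. For nonzero $\nu\in\mathbb Z^l$ with $\|\nu\|_\infty<P$, let
$$\chi(\phi,\nu)=\mathbb E\big[\mathbf 1\{f_S=\phi\}\,\mathrm e(\Gamma\,\nu\cdot\Psi)\mid\Omega,w\big].$$
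Let $\tilde y^j$ be an independent copy of $y^j$ given $\Omega$, and put $\delta_a=\prod_j(y_a^j-\tilde y_a^j)$. Apply the Cauchy–Schwarz inequality once in each column, as in [18]. The $j$th application duplicates $y^j$ and removes the $j$th indicator. The result is
$$|\chi(\phi,\nu)|^{2^r}\le\mathbb E\Big[\mathrm e\Big(\Gamma\sum_a(\nu\cdot w_a)\,\delta_a\Big)\,\Big|\,\Omega,w\Big].$$
For a single coordinate $z$ of $w_a$ and $|\theta|\le2^b$, summing a geometric series gives $|\mathbb E\,\mathrm e(\theta z)|\le\min\{1,1/|\theta|\}$. Averaging over $w$ and $\Omega$ therefore yields
$$\mathbb E|\chi(\phi,\nu)|^{2^r}\le\mathbb E\prod_{a\in A}\min\Big\{1,\frac1{\Gamma|\delta_a|}\Big\}. \tag{13}$$

Call $a$ *bad* if $|y^j_{a,k}-\tilde y^j_{a,k}|\le1$ for some $j$. The two copies agree in their first $k-1$ layers. So if $a$ is not bad, then $\Gamma|\delta_a|\ge2^h$. Each factor in (13) is thus at most $2^{-h}+\mathbf 1\{a\text{ is bad}\}$.

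Given $\Omega$, reveal layer $k$ of all $2r$ columns, one sample at a time. By Lemma 1, a sample $a\in A$ is bad with probability at most $3r\,2^{-h/2+O(\log b)}$, whatever has been revealed before it. For large $b$, the right-hand side of (13) is therefore at most $2^{-hN_0/4}$. By Jensen's inequality,
$$\mathbb E|\chi(\phi,\nu)|\le2^{-(n+2)lb}. \tag{14}$$

Now let $\hat Y$ be any guess of $Y$ from $(f_S,\Omega,w)$. If the guess is right, every coordinate of $z=\Gamma\Psi-(\hat Y+\frac12)/P$ has absolute value at most $1/(2P)$. At such points the nonnegative function
$$3^l\prod_{i=1}^l\Big|\frac1P\sum_{x=0}^{P-1}\mathrm e(xz_i)\Big|^2$$
is at least one, because each squared factor is at least $4/\pi^2$. Its Fourier coefficients are nonnegative, sum to $3^l$, and are supported on $\|\nu\|_\infty<P$. The constant coefficient is $3^lP^{-l}$.

Expand this function, and split each nonconstant term over the at most $2^{(n+1)lb}$ values of $f_S$. By (14),
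$$\Pr(\hat Y=Y)\le3^l\big(P^{-l}+2^{-lb}\big)\le2\cdot3^lP^{-l}.$$
Conditional entropy is at least the negative logarithm of the best guessing probability. Hence $H(Y\mid f_S,\Omega,w)\ge l\log_2P-O(1)$, and the lemma follows. ∎

### C. A communication bound

**Lemma 3.** *Let $\delta=(n+2)lh$. Let $(X,G)$ be random, and condition all entropies on side information that determines $G$. For large $b$, there are no finite random variables $V,Y$ and no cover $[n]=T_1\cup\dots\cup T_B\cup E$ with $|E|\le s+m/4$ that satisfy all of the following:*

- *(i) $H(V,Y\mid f_{\mathcal F})=O(1)$ for every set $\mathcal F$ of $n-s$ workers;*
- *(ii) $H(V,Y)\ge lb-\delta$ and $H(Y\mid V)\ge lb/2-\delta$;*
- *(iii) $I(Y;f_{T_t}\mid V)\le\delta$ for every $t$.*

*Proof.* Choose $\mathcal F$ with $|\mathcal F\cap E|\le m/4$, and replace each $T_t$ by $T_t\cap\mathcal F$. This preserves (iii). By (i), (ii) and the message lengths,
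$$H(f_{\mathcal F}\mid V,Y)\le(n-s)\frac{lb}m-lb+\delta+o(b)=\Delta\frac{lb}m+\delta+o(b).$$
With (iii), this gives $H(f_{T_t}\mid V)\le\Delta lb/m+2\delta+o(b)$. Therefore
$$\frac{lb}2-2\delta\le H(Y\mid V,f_{T_1})\le H(f_{\mathcal F}\mid V,f_{T_1})+O(1)\le(B-1)\Big(\Delta\frac{lb}m+2\delta\Big)+\frac{lb}4+o(b).$$
We have $(B-1)\Delta\le m/16$, and $2B\delta\le lb/8$ by the choice of $Q$. So $\frac12\le\frac7{16}+o(1)$, a contradiction. ∎

### D. Proof of part 3

Take $p=2$, with the index feature and one random column $y$. Suppose that $d<n/(272(\Delta+1))$. Let $E$ be any $s$ workers. Partition the other $m+\Delta$ workers into sets $T_1,\dots,T_B$ of size at most $17(\Delta+1)$. Each set stores at most $(\frac18-\varepsilon)Nb$ bits, for some fixed $\varepsilon>0$ and large $b$.

If $T_t$ missed fewer than $N/2$ digits in each of the first $Q/2$ layers, then (11) and the chain rule would give $H(Z_{T_t})\ge Nb/8-o(b)$. So $T_t$ misses at least $N_0$ digits of some layer $k_t\le Q/2$.

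Choose $G$ so that the gradient sum is $\Psi=\sum_aw_ay_a$. Use $w$ as side information, and let $Y=\lfloor2^b\Psi\rfloor$ and $V=\lfloor2^{b/2}\Psi\rfloor$. We check the conditions of Lemma 3.

Condition (i) follows from decoding. Lemma 2 with $r=k=1$ and $S=\emptyset$ gives $H(Y)\ge lb-2lh-O(1)$. Since $H(V)\le lb/2+O(1)$, condition (ii) follows.

For (iii), let $\Theta$ be the first $k_t-1$ layers. They determine $\Psi$ within $N2^{-(k_t-1)h}$, so
$$H(V\mid\Theta)\le l\big(b/2-(k_t-1)h\big)+O(1).$$
By Lemma 2,
$$H(Y\mid f_{T_t},V)\ge H(Y\mid f_{T_t},\Theta)-H(V\mid\Theta)\ge lb/2-2lh-O(1).$$
As $H(Y\mid V)\le lb/2$, condition (iii) holds. This contradicts Lemma 3, and so
$$d\ge\frac{n}{272(\Delta+1)}. \tag{15}$$
∎

### E. Proof of part 2

At least half of the columns occupy at most $2dNb+o(b)$ bits each, summed over all workers. The *pattern* of a column is the set of triples $(S,a,k)$ such that $S$ misses $(a,k)$. The number of possible patterns does not depend on $p$ or $b$. For large $p$, we can therefore choose $n$ of these columns with the same pattern, leaving the index feature and at least $l$ other features unused. From now on, "misses" refers to this pattern.

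Let $\tau^*=\lfloor(4s+m)/(8B)\rfloor$. Let $\mathbf S(\alpha)$ contain each worker independently with probability $\alpha$.

**Claim 1.** *Let $\tau,k$ be positive integers with $\tau\le\tau^*$ and $k\le Q/(4\tau)$. For at least $N/2$ samples $a$, the set $\mathbf S(1/(B\tau))$ misses $(a,k)$ with probability less than $1/2$.*

*Proof.* We use Talagrand's inequality [20, Theorem 3.1.1] in the following form. For a product probability measure on $\{0,1\}^n$ and a set $\mathcal U$ of positive measure, put
$$\psi(x)=\min_{x',x''\in\mathcal U}\big|\{i:x_i\notin\{x_i',x_i''\}\}\big|.$$
Then $\mathbb E\,2^\psi\le\Pr(\mathcal U)^{-2}$.

Suppose that $(a,k)$ is missed with probability at least $1/2$, and let $\mathcal U$ be the family of sets that miss it. Then $\mathbb E\psi\le2$. Thus $\mathbf S(1/(B\tau))$ is covered by two members of $\mathcal U$ and, on average, at most two further workers.

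Assign the workers independently and uniformly to $B\tau$ parts, and apply this to each part. It follows that $[n]$ is covered by $2B\tau$ sets that miss $(a,k)$ and a set $E$ with
$$|E|\le2B\tau\le s+m/4.$$
There are at most $2^{n(n+1)}$ such covers. If the claim fails, some $N_0$ samples therefore share one cover. Divide its $2B\tau$ sets into $B$ groups of $r=2\tau$ sets, and let $T_1,\dots,T_B$ be the unions of the groups. Note that $r\le n$ and $rk\le Q/2$.

Form (12) from $r$ of the chosen columns, taking $c_a^j$ to be $y_a^j$ truncated after $k-1$ digits. Put $v=r(k-1)h\le b/2$. Every coordinate of $\Psi$ lies in $[0,N2^{-v}]$.

Let $V$ be uniform on $(2^{-v}\mathbb Z\cap[0,1))^l$, independently of everything else. Place it in $l$ unused features of the first sample, and set the remaining unused entries to zero. Choose $G$, depending only on $(w,\Theta)$, so that the gradient sum is $V+\Psi$. Use $(w,\Theta)$ as side information.

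The decoder's output leaves $O(1)$ possibilities for $V$, and then $O(1)$ possibilities for $Y$. This is condition (i) of Lemma 3. Also $H(V)=lv$ and $H(Y\mid V)\le l(b-v)+O(1)$. Applying Lemma 2 for each fixed value of $V$ gives
$$H(Y\mid V,f_{T_t})\ge l(b-v)-(r+1)lh-O(1)$$
for every $t$. These estimates imply (ii) and (iii), contradicting Lemma 3. ∎

Assume for the moment that $\tau^*\ge1$. For one of the chosen columns, define
$$F(\alpha,k)=\frac1\alpha\,\mathbb E\,H\big(Z_{\mathbf S(\alpha)}\mid\text{first }k\text{ layers}\big)=\sum_{i=1}^n\mathbb E\,H\big(Z_i\mid Z_{\mathbf S(\alpha)\cap[i-1]},\text{ first }k\text{ layers}\big),$$
where the expectation is over the random set. The second expression shows that $F$ is nonincreasing in $\alpha$ and that $F(\alpha,0)\le2dNb+o(b)$.

For $k\le Q/4$, let $\tau_k=\min\{\tau^*,\lfloor Q/(4k)\rfloor\}$ and $\alpha_k=1/(B\tau_k)$. Claim 1 and (11) give
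$$F(\alpha_k,k-1)-F(\alpha_k,k)\ge B\tau_k\,\frac{Nh}8-o(b).$$
The sequence $\alpha_k$ is nondecreasing, so the left-hand sides sum to at most $F(\alpha_1,0)$. Moreover $\sum_k\tau_k=\sum_{\tau\le\tau^*}Q/(4\tau)$. Consequently
$$d\ge\frac B{64}\sum_{\tau=1}^{\tau^*}\frac1\tau\ge\frac B{64}\ln(1+\tau^*), \tag{16}$$
which also holds trivially when $\tau^*=0$. There are two cases.

- If $B\ge2$, then $m>16(\Delta+1)$. This gives $\frac{n-s}{32(\Delta+1)}\le B\le\frac{m}{8(\Delta+1)}$, and hence $\tau^*\ge\Delta+1$.
- If $B=1$, then $n-s\le17(\Delta+1)$ and $\tau^*\ge\lfloor(s+m)/8\rfloor$. In addition, $d\ge1/272$ by (15).

In both cases, for an absolute constant $c'>0$,
$$d\ge c'\,\frac{n-s}{\Delta+1}\,\log\big(2+\min\{\Delta,s+m\}\big). \tag{17}$$
This proves part 2 when $s\le n/2$.

If $s>n/2$, discard $2s-n$ workers. The remaining scheme has $n'=2(n-s)$ workers, tolerates $s'=n-s$ stragglers, and has redundancy $d'=dn'/n$. The values of $m$ and $\Delta$ are unchanged, and $s'+m\ge\Delta$. The argument above needs only one sufficiently large $N$, so (17) applies to this scheme. It gives $d\ge\frac{c'}2\frac n{\Delta+1}\log(2+\Delta)$. ∎

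**Remark 2.** Suppose that workers store raw samples and $d<s+m$. For large $N$, some $N_0$ samples are stored by the same set of fewer than $s+m$ workers. Let $S$ be the complement of this set. A uniform column already has the property in Lemma 1, and $S$ misses all digits of these samples. Lemma 2 with $r=k=1$ gives $H(Y\mid f_S,w)\ge lb(1-2/Q)-O(1)$. With a suitable choice of stragglers, the workers outside $S$ send at most $lb(1-1/m)+o(b)$ bits. Since $Q>2m$, decoding is impossible. So (1) remains necessary for uncoded placement under Definition 1.

## Appendix B. Differences between this scheme and the schemes in [4], [5]

The codes in [4] and [5] interpolate $k$ batches of samples by a polynomial and give each worker one evaluation. For a gradient of degree $\kappa$, interpolating the result takes $(k-1)\kappa+1$ responses. This gives constant redundancy for least squares with a constant fraction of stragglers, with messages of full length.

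A non-polynomial gradient can be replaced by a polynomial approximation, but its degree must tend to infinity with the precision. For fixed $n$, this eventually forces $k=1$, which is replication.

The scheme of Section III avoids this in two ways. Replicating a short head keeps the Taylor degree bounded as the precision grows. Cutting the rest into blocks then makes the cost of a monomial proportional to its weight rather than its degree. The same residues that compress the storage also shorten the messages, which is why both $s$ and $m$ end up inside the logarithm.
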